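# The cost of improving on the Thompson midpoint of sparse SPD matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Thompson midpoint of two sparse $n\times n$ SPD matrices at Thompson distance $r$ is sparse, and lies within Hilbert distance $\log\cosh(r/2)$ of their Riemannian midpoint. We show that this accuracy is a sharp threshold. For every fixed $r>0$ and every fixed smaller error, there are pairs with at most ten nonzero entries per row for which any matrix achieving that error has $\Omega(n^2/\log\log n)$ nonzero entries. We prove related bounds for other subspace structures and in terms of the condition number. Finally, for data of bandwidth $b$, with distance and error fixed as above, the worst-case number of entries needed to approximate the Riemannian mean is $\min\{nb^2,n^2\}$ up to a factor $O(\log^2 n)$.

## 1. Introduction

The cone $\mathbb S^n_{++}$ of symmetric positive definite (SPD) matrices carries the affine-invariant Riemannian distance
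$$d_R(X,Y)=\Big(\sum_{i=1}^n\log^2\lambda_i\Big)^{1/2},\tag{1}$$
where the $\lambda_i$ are the eigenvalues of $YX^{-1}$. The Riemannian mean of $Y_1,\dots,Y_k$ minimizes $\sum_j d_R(\cdot,Y_j)^2$. For two matrices it is the midpoint $X\#Y=X^{1/2}(X^{-1/2}YX^{-1/2})^{1/2}X^{1/2}$, which is usually dense even if $X$ and $Y$ are sparse.

Mostajeran et al. (2024a,b) avoid this fill-in by using a Thompson geodesic of Nussbaum (1994), whose midpoint is
$$X*Y=\frac{Y+\sqrt{\lambda_{\max}\lambda_{\min}}\,X}{\sqrt{\lambda_{\max}}+\sqrt{\lambda_{\min}}}.\tag{2}$$
For a pair at Thompson distance $r$, Mostajeran et al. (2024a) prove the attainable bound
$$d_R(X\#Y,X*Y)\le\sqrt{n-2}\,\log\cosh(r/2).\tag{3}$$
One might hope to get closer to $X\#Y$ by admitting a moderate number of additional entries. The density of $X\#Y$ does not rule this out, since every graph Laplacian, however dense, has an accurate spectral approximation with $O(n)$ entries (Batson et al., 2012).

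Earlier work has constructed means within prescribed structures (Bini et al., 2014; Koufany, 2026) and studied asymptotic structure preservation by the Riemannian mean (Ferri et al., 2026). Sparse approximations of matrix functions are classically derived from polynomials, with bounds that deteriorate with the condition number (Demko et al., 1984; Benzi and Golub, 1999). The closest lower bound known to us is that of Braverman et al. (2021), who use Hadamard matrices to limit sparsification in the spectral norm. There the target matrix is chosen freely, whereas ours must be the midpoint of two nearby sparse matrices.

In this paper, we show that any fixed improvement on the worst-case Hilbert error of (2) can require a nearly dense matrix. Section 3.2 proves this with the nonzero pattern of the approximation left completely free. Sections 3.3 and 3.4 treat other subspace structures and the role of conditioning. Section 3.5 shows that sparse matrices within Thompson distance $r$ of $X$ cannot improve the growth in (3) by more than a factor of order $\sqrt{\log n}$. Section 4 gives nearly matching bounds for banded data at bounded distance. The lower bounds concern explicit matrices, and do not restrict methods that only apply $X\#Y$ to a vector (Fasi and Iannazzo, 2018).

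## 2. Approximation in the Hilbert and Thompson metrics

The Hilbert and Thompson distances are
$$d_H(X,Y)=\log(\lambda_{\max}/\lambda_{\min}),\qquad d_T(X,Y)=\max_i|\log\lambda_i|.$$
Thus $d_H(S,G)\le\epsilon$ means that $G\preceq\alpha S\preceq e^\epsilon G$ for some $\alpha>0$. Writing $\operatorname{nnz}$ for the number of nonzero entries, we define
$$N_\epsilon(G)=\min\{\operatorname{nnz}(S):S\in\mathbb S^n_{++},\ d_H(S,G)\le\epsilon\}.\tag{4}$$
Always $n\le N_\epsilon(G)\le n^2$. Since $\min_\alpha d_T(\alpha S,G)=d_H(S,G)/2$, this is also the number of entries needed for Thompson error $\epsilon/2$.

A matrix is *$d$-sparse* if each row has at most $d$ nonzero entries. As computed by Mostajeran et al. (2024a), the eigenvalues of $(X*Y)(X\#Y)^{-1}$ are
$$\frac{\sqrt{\lambda_i}+\sqrt{\lambda_{\max}\lambda_{\min}/\lambda_i}}{\sqrt{\lambda_{\max}}+\sqrt{\lambda_{\min}}}.$$
They lie between $1/\cosh(d_H(X,Y)/4)$ and $1$. Hence every $d$-sparse pair with $d_T(X,Y)\le r$ satisfies
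$$N_\epsilon(X\#Y)\le 2dn\qquad\text{for }\epsilon\ge\log\cosh(r/2).\tag{5}$$

We will use two further facts. First, passing to corresponding principal submatrices does not increase $d_H$, so
$$N_\epsilon(G\oplus G')\ge N_\epsilon(G)+N_\epsilon(G').\tag{6}$$
The operation $\#$ acts blockwise. We may therefore repeat an example along the diagonal, adding its lower bounds, or pad it with an identity block. Neither changes $d_T$.

Second,
$$\|T-T'\|_F\le e^r d_R(T,T')\qquad\text{if }0\prec T,T'\preceq e^rI.\tag{7}$$
Indeed, the Riemannian geodesic stays below $e^rI$, where Frobenius speed is at most $e^r$ times Riemannian speed.

We write $\|\cdot\|$ for the Euclidean and spectral norms, and call $U$ an isometry if $U^TU=I$.

## 3. Geodesic midpoints

Throughout this section,
$$r>0,\qquad\theta=\cosh(r/2),\qquad\gamma=\sinh(r/2),\qquad0<\epsilon<\log\theta.$$
The positive constants $c,C$ depend only on $r$ and $\epsilon$.

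### 3.1 A family of pairs

All our examples come from one construction. It uses the familiar idea that a short computation can be encoded in a sparse matrix (cf. Valiant, 1979).

Let $P=P_1\oplus P_2$ be SPD. Let $U,F$ be isometries with $m$ columns and as many rows as $P_1,P_2$, respectively. We say that matrices $A\ne0$ and $R$ *link* $U$ and $F$ if $\ker A$ is spanned by the columns of a matrix $E$ with
$$E^TE=\nu I_m,\qquad P^{-1/2}RE=\begin{pmatrix}U\\F\end{pmatrix}\tag{8}$$
for some $\nu>0$. For $K>0$, put $Q=I+KA^TA$, $\Gamma=P^{-1/2}RQ^{-1/2}$ and $\sigma=\|\Gamma\|$, and define
$$X=\begin{pmatrix}P&0\\0&Q\end{pmatrix},\qquad Y=\begin{pmatrix}P&2\gamma R/\sigma\\2\gamma R^T/\sigma&(1+4\gamma^2)Q\end{pmatrix}.\tag{9}$$

For a symmetric matrix $S$, let $S_P$ be its leading block of the size of $P$. Partition $\hat S=P^{-1/2}S_PP^{-1/2}$ according to $P_1\oplus P_2$, and set
$$\chi(S)=\frac1m\operatorname{tr}(U^T\hat S_{12}F).$$
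This functional vanishes on $X$ and $Y$, and hence on $X*Y$. We show that it cannot be small on any matrix that beats the threshold in (5).

**Proposition 1.** *The matrices (9) are SPD and $d_T(X,Y)=r$. There are $\delta,\delta'>0$, depending only on $r$ and $\epsilon$, with the following property. Suppose that*
$$K\ge\frac{\nu\|P^{-1/2}R\|^2}{\delta'\lambda_+},\tag{10}$$
*where $\lambda_+$ is the least positive eigenvalue of $A^TA$. Then every SPD matrix $S$ with $d_H(S,X\#Y)\le\epsilon$ satisfies*
$$|\chi(S)|\ge\delta\|\hat S\|.\tag{11}$$

*Proof.* Put $\Omega=\Gamma\Gamma^T/\sigma^2$. A singular value decomposition of $\Gamma$ splits $X^{-1/2}YX^{-1/2}$ into blocks
$$Z_u=\begin{pmatrix}1&2\gamma\sqrt u\\2\gamma\sqrt u&1+4\gamma^2\end{pmatrix},$$
where $u\in(0,1]$ runs over the positive eigenvalues of $\Omega$, together with scalar blocks equal to the diagonal entries of $Z_0$. The matrix $Z_u$ has trace $2\cosh r$ and determinant $D_u=1+4\gamma^2(1-u)\ge1$. Its eigenvalues therefore lie in $[e^{-r},e^r]$, and equal $e^{\pm r}$ when $u=1$. This proves the first assertion.

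By Cayley–Hamilton, the upper left entry of $Z_u^{1/2}$ is
$$h(u)=\frac{1+\sqrt{D_u}}{\sqrt{2\cosh r+2\sqrt{D_u}}},\qquad h(0)=1,\quad h(1)=1/\theta.$$
Consequently $(X\#Y)_P=P^{1/2}h(\Omega)P^{1/2}$.

The isometries $V_\pm=2^{-1/2}\binom{U}{\pm F}$ have orthogonal ranges. Let $\Pi=V_+V_+^T$. Since $0\preceq Q^{-1}-EE^T/\nu\preceq(K\lambda_+)^{-1}I$, equations (8) and (10) give
$$0\preceq\tfrac\nu2\Gamma\Gamma^T-\Pi\preceq\tfrac{\delta'}2I.$$
After normalization, $\|\Omega-\Pi\|\le\delta'$.

Approximating $h$ by polynomials on $[0,1]$ shows that $\|h(\Omega)-h(\Pi)\|\to0$ as $\delta'\to0$, uniformly in the dimension. As $h(\Pi)\succeq I/\theta$, we can fix $\delta'$ so that
$$d_H(h(\Omega),h(\Pi))\le(\log\theta-\epsilon)/2.$$

Let $\mu=(e^\epsilon\theta)^{1/2}<\theta$. After scaling $S$, which does not affect (11), we have $h(\Pi)\preceq\hat S\preceq\mu h(\Pi)$. Hence $\|\hat S\|\le\mu$ and
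$$-2m\chi(S)=\operatorname{tr}(V_-^T\hat SV_-)-\operatorname{tr}(V_+^T\hat SV_+)\ge m(1-\mu/\theta).$$
Thus (11) holds with $\delta=(1/\mu-1/\theta)/2$. ∎

From now on $K$ is chosen last and satisfies (10). Its value does not affect the nonzero pattern of (9). The proposition also holds after padding, since its proof uses only the leading block of $S$.

### 3.2 Sparse matrices

To exploit (11), we make $\chi$ small on every sparse matrix. Let $\Phi\in\mathbb S^a_{++}$ and $\phi\in\mathbb R^a$ satisfy $\phi^T\Phi^{-1}\phi=1$. We call $(\Phi,\phi)$ a *$(g,\eta)$-shield* of size $a$ if
$$|\phi^T\Phi^{-1}v|\le\eta\,(v^T\Phi^{-1}v)^{1/2}\qquad\text{whenever }\operatorname{nnz}(v)<g.$$
In other words, $\phi$ is nearly orthogonal to all sparse vectors in the inner product given by $\Phi^{-1}$.

**Proposition 2.** *In (8), let $P_1=I_m\otimes\Phi$ and $U=I_m\otimes\Phi^{-1/2}\phi$ for a $(g,\eta)$-shield. Let $P_2=I_p$, and suppose that all entries of $F$ are $\pm p^{-1/2}$. Then every symmetric $S$ satisfies*
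$$|\chi(S)|\le\left(\sqrt{\frac{\operatorname{nnz}(S)}{gmp}}+\eta\sqrt{\frac pm}\right)\|\hat S\|.\tag{12}$$
*In particular, if $\eta\le\frac\delta2\sqrt{m/p}$, then*
$$N_\epsilon(X\#Y)\ge\delta^2gmp/4.\tag{13}$$

*Proof.* We may assume $\|\hat S\|=1$. Let $v_{ij}\in\mathbb R^a$ be the $i$th segment of the $j$th column of $(S_P)_{12}$. The $m\times p$ matrix $B=U^T\hat S_{12}$ has entries $B_{ij}=\phi^T\Phi^{-1}v_{ij}$, and
$$\|B\|_F^2\le m,\qquad\sum_{i,j}v_{ij}^T\Phi^{-1}v_{ij}=\|\hat S_{12}\|_F^2\le p.$$
At most $\operatorname{nnz}(S)/g$ segments have $g$ or more nonzero entries. The shield inequality applies to the others. Using Cauchy–Schwarz on each class gives
$$\sum_{i,j}|B_{ij}|\le\sqrt{m\operatorname{nnz}(S)/g}+\eta\sqrt{mp}\,\sqrt p.$$
Since $m|\chi(S)|\le p^{-1/2}\sum_{i,j}|B_{ij}|$, we obtain (12). Combining it with (11) gives (13). ∎

We now need shields in which $\Phi$ is sparse and $g$ is close to $a$. Two ideas from secret sharing supply them. A few values of a polynomial do not determine another value (Shamir, 1979), while the square of that value is a linear combination of the squares of sufficiently many values (Ben-Or et al., 1988).

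**Proposition 3.** *Let $q\ge2$ be even, let $t\ge1$ be an integer, and put $g=q^t/2$. For every $\eta>0$ there is a $(g,\eta)$-shield of size $a=g(1+4t)$ in which $\Phi$ is $(4q+1)$-sparse.*

*Proof.* Put $M=q^t$. The Fourier matrix of order $M$ factors as $T_t\cdots T_1$, where each $T_l/\sqrt q$ is unitary with $q$ nonzero entries per row and column (Cooley and Tukey, 1965). Write
$$z=(z_0,z_1,\dots,z_t)\in\mathbb R^g\times(\mathbb C^M)^t\cong\mathbb R^a,$$
and let $f_z$ be the polynomial with coefficient vector $z_0$. Extending $z_0$ by zeros, define
$$\Delta(z)=\sum_{l=1}^t\|z_l-T_lz_{l-1}\|^2,\qquad W=\{z:\Delta(z)=0\}.$$
The map $z\mapsto f_z$ identifies $W$ with the real polynomials of degree less than $g$. For $z\in W$, the entries $z_{t,\omega}$ of $z_t$ are the values $f_z(\omega)$ at the $M$th roots of unity.

Fix $\tau\in\mathbb R$ and define $\psi$ by $\psi^Tz=f_z(\tau)$. Let $L_\omega$ be the Lagrange polynomials for these roots. As $\deg f_z^2<M$, the quadratic form
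$$\Psi(z)=\operatorname{Re}\sum_\omega L_\omega(\tau)z_{t,\omega}^2$$
equals $f_z(\tau)^2$ on $W$. For $\zeta>0$, define $\Phi$ by
$$z^T\Phi z=\Psi(z)+\zeta\|z\|^2+\Lambda\Delta(z).$$
The form $\Psi(z)+\zeta\|z\|^2-(\psi^Tz)^2$ is positive definite on $W$. By compactness of the unit sphere, we can choose $\Lambda$ so large that $\Phi\succ\psi\psi^T$. In particular, $\Phi$ is SPD and $\psi^T\Phi^{-1}\psi\le1$.

Since $T_l^*T_l=qI$, the form $\Delta$ couples each real coordinate only to at most $2q$ coordinates in each adjacent layer. The form $\Psi$ adds at most one off-diagonal entry per row, in the last layer. Thus $\Phi$ is $(4q+1)$-sparse.

For $z\in W$, expanding the square gives
$$\|\Phi^{1/2}z-f_z(\tau)\Phi^{-1/2}\psi\|^2=\zeta\|z\|^2-f_z(\tau)^2(1-\psi^T\Phi^{-1}\psi)\le\zeta\|z\|^2.$$
The left side is nonnegative, so taking $f_z=1$ shows that $\psi^T\Phi^{-1}\psi\to1$ as $\zeta\to0$. Put $\phi=\psi/\|\Phi^{-1/2}\psi\|$ and $u=\Phi^{-1/2}\phi$. For every fixed $\tau$ and $z\in W$, we have shown that
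$$\|\Phi^{1/2}z-f_z(\tau)u\|\to0\qquad\text{as }\zeta\to0.\tag{14}$$

It remains to choose $\tau$. The space $W$ has dimension $g$ and does not depend on $\tau$. For each set $J$ of $g-1$ coordinates, take a nonzero $z^J\in W$ vanishing on $J$. Choose $\tau$ to avoid the roots of the finitely many polynomials $f_{z^J}$, and rescale so that $f_{z^J}(\tau)=1$. If $v$ is supported in $J$, then
$$\phi^T\Phi^{-1}v=(u-\Phi^{1/2}z^J)^T\Phi^{-1/2}v.$$
By (14), the shield inequality holds for all $J$ once $\zeta$ is small enough. ∎

We connect the shields by a fast Hadamard transform. Let $(\Phi,\phi)$ be a shield of size $\ell$, and let $m$ and $q\ge2$ be powers of two with $m\le q^\ell$. The orthogonal Hadamard matrix $H$ of order $m$ is a Kronecker power of $2^{-1/2}\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$. Grouping the factors gives $H=H_\ell\cdots H_1$, where each $H_i$ is orthogonal with at most $q$ nonzero entries per row and column.

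Set $O_{\ell+i}=H_i$ for $1\le i\le\ell$, and $O_j=I$ for other $j$. For $w=(w_1,\dots,w_{3\ell})\in(\mathbb R^m)^{3\ell}$, define $Aw$ and $Rw=(x,y)$ by
$$\begin{aligned}(Aw)_j&=w_{j+1}-O_jw_j&&(1\le j<3\ell),\\x_{ij}&=\phi_j(w_j)_i&&(1\le i\le m,\ 1\le j\le\ell),\\y_j&=\ell^{-1/2}w_{2\ell+j}&&(1\le j\le\ell).\end{aligned}$$
A vector in $\ker A$ is determined by $\xi=w_1$. Its first $\ell$ blocks equal $\xi$, its last $\ell$ blocks equal $H\xi$, and its squared norm is $3\ell\|\xi\|^2$. Thus (8) holds in the setting of Proposition 2, with
$$\nu=3\ell,\qquad p=m\ell,\qquad F=\ell^{-1/2}\mathbf 1_\ell\otimes H.$$

We call the resulting matrices the *chain pair*. They have size $5m\ell$, and for sufficiently small $\eta$,
$$N_\epsilon(X\#Y)\ge\delta^2gm^2\ell/4.\tag{15}$$
The matrix $R$ has at most one nonzero entry per row and column. The matrix $Q$ is $(2q+1)$-sparse, and its rows for the coordinates used by $R$ have at most $q+2$ entries. Hence, if $\Phi$ is $d'$-sparse, the chain pair is $\max\{2q+1,d'+1\}$-sparse.

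**Theorem 4.** *Let $r>0$ and $0<\epsilon<\log\cosh(r/2)$. For all integers $n\ge4$ and $d\ge10$, there are $d$-sparse $X,Y\in\mathbb S^n_{++}$ with $d_T(X,Y)=r$ and*
$$N_\epsilon(X\#Y)\ge\frac{c\,n^2}{\lceil\log_d\log_2n\rceil}.$$

*Proof.* Bounded values of $n$ are covered by $X=I$ and $Y=e^rI$, after decreasing $c$. We may therefore take $n$ large. We may also assume $d\le\lceil\log_2n\rceil$, since the denominator already equals one at that value.

Let $q$ be the largest power of two with $4q+2\le d$. Then $d<8q+2\le q^5$, so
$$t:=\lceil\log_q\log_2n\rceil\le5\lceil\log_d\log_2n\rceil.$$
Proposition 3 provides shields of size $\ell=g(1+4t)\le5gt$, with $\eta$ arbitrarily small. Since $\log_2n\le q^t\le q\log_2n$, we have $\log_2n\le\ell\le n/5$ for large $n$.

Let $m$ be the largest power of two with $5m\ell\le n$. Then $m\le q^\ell$ and $m\ell\ge n/10$. The chain pair, padded to size $n$, is $d$-sparse, and
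$$gm^2\ell=\frac g\ell(m\ell)^2\ge\frac{n^2}{500t}.$$
The result follows from (15). ∎

Thus ten entries per row can force $\Omega(n^2/\log\log n)$ entries below the threshold, whereas $20n$ suffice at the threshold. If $d\ge(\log n)^\beta$ for any fixed $\beta>0$, the bound has the optimal order $n^2$. We do not know whether the factor $\log\log n$ can be removed for bounded $d$.

### 3.3 Other subspace structures

One could also seek approximations that are sparse in a different basis, or that combine sparse, Toeplitz and Hankel terms. Each such class is a finite union of subspaces. The same threshold applies to all of them, with a dimension bound independent of $r$ and $\epsilon$.

**Theorem 5.** *There are absolute constants $c_0,n_0>0$ with the following property. Let $n\ge n_0$, and let $\mathcal V$ be any finite family of subspaces of symmetric $n\times n$ matrices, each of dimension at most $c_0n^2/\log^2n$. For every $r>0$ and $0<\epsilon<\log\cosh(r/2)$, there is a $10$-sparse SPD pair with $d_T(X,Y)=r$ such that $d_H(S,X\#Y)>\epsilon$ for every SPD matrix $S\in\bigcup\mathcal V$.*

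*Proof.* Use the construction of Proposition 3 with $q=2$ and the largest $t$ for which $4a\le n$. Then $g\ge n/(40+32\log_2n)$. For a suitable $c_0$, every $V\in\mathcal V$ therefore has dimension less than $g^2$.

Let $S_{12}$ be the block of $S$ in the first $a$ rows and the next $a$ columns. The forms $(z,z')\mapsto z^TS_{12}z'$, for $S\in V$, make up a proper subspace of the bilinear forms on $W$. They are consequently annihilated by a nonzero tensor $\sum_i z^{(i)}\otimes z'^{(i)}\in W\otimes W$. The polynomial
$$\pi_V(\tau_1,\tau_2)=\sum_i f_{z^{(i)}}(\tau_1)f_{z'^{(i)}}(\tau_2)$$
is nonzero. Choose a real point $(\tau_1,\tau_2)$ at which no $\pi_V$ vanishes.

Construct $\Phi_j,\phi_j,u_j$ from $\tau_j$, using a common $\zeta$, and set $P_j=\Phi_j$. Let $A$ be the first-difference matrix on $\mathbb R^{2a}$, and let $R$ be diagonal with diagonal $(\phi_1,\phi_2)$. These link $u_1$ and $u_2$, with $m=1$ and $E=\mathbf 1$. The pair (9), padded to size $n$, is $10$-sparse.

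By (14), uniformly for $S\in V$ as $\zeta\to0$,
$$0=\sum_i(\Phi_1^{1/2}z^{(i)})^T\hat S_{12}(\Phi_2^{1/2}z'^{(i)})=\pi_V(\tau_1,\tau_2)\chi(S)+o(1)\|\hat S\|.$$
Since $\mathcal V$ is finite, a sufficiently small $\zeta$ gives $|\chi(S)|\le\delta\|\hat S\|/2$ on $\bigcup\mathcal V$. Proposition 1 completes the proof. ∎

### 3.4 Condition numbers

The preceding proofs give no bound on the condition number of $X$. Some growth is necessary, as the classical polynomial method shows. We next prove that the exponent obtained by that method has the right order, until the number of entries per row reaches $n/\log n$.

**Theorem 6.** *Let $r>0$, $0<\epsilon<\log\cosh(r/2)$, $d\ge5$, $n\ge2$ and $\kappa\ge C$. Among $d$-sparse pairs in $\mathbb S^n_{++}$ with $d_T(X,Y)\le r$ and $\operatorname{cond}(X)\le\kappa$,*
$$cn\min\{d^{c\sqrt\kappa},\,n/\log n\}\le\max N_\epsilon(X\#Y)\le n\,d^{C\sqrt\kappa}.$$

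*Proof.* For the upper bound, put $Z=X^{-1/2}YX^{-1/2}$. Choose a polynomial $\sum_j\pi_jx^j$ approximating $\sqrt x$ on $[e^{-r},e^r]$. Chebyshev approximation gives a polynomial $\rho$ of degree $O(\sqrt\kappa\log(2/\beta))$ with $\|X\rho(X)-I\|\le\beta$, for any $\beta\in(0,1)$. The symmetric matrix
$$S=\pi_0X+\sum_{j\ge1}\pi_jY(\rho(X)Y)^{j-1}$$
satisfies
$$X^{-1/2}SX^{-1/2}=\pi_0I+\sum_{j\ge1}\pi_jZ(X\rho(X)Z)^{j-1}.$$
Choosing first the $\pi_j$ and then $\beta$, in terms of $r$ and $\epsilon$ only, makes this so close to $Z^{1/2}$ that $S\succ0$ and $d_H(S,X\#Y)\le\epsilon$. The joint pattern of $X$ and $Y$ is $2d$-sparse and contains the diagonal. Since $S$ has degree at most $C\sqrt\kappa$ in $X,Y$, it is $(2d)^{C\sqrt\kappa}$-sparse. Increasing $C$ gives the upper bound.

For the lower bound we may take $n$ large. Use the chain pair with $\Phi=I_\ell$ and $\phi=\ell^{-1/2}\mathbf 1$, which is trivially a $(1,0)$-shield. Here $P=I$ and $\|R\|^2=1/\ell$. A block diagonal orthogonal change of variables turns $A^TA$ into $m$ copies of the Laplacian of a path on $3\ell$ vertices. Hence
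$$\|A^TA\|\le4,\qquad\lambda_+=4\sin^2\frac{\pi}{6\ell}\ge\ell^{-2}.$$
We can take $K=3\ell^2/\delta'$, so that $\operatorname{cond}(X)\le C_0\ell^2$ with $C_0=1+12/\delta'$.

Set $\ell=\min\{\lfloor\sqrt{\kappa/C_0}\rfloor,\lceil\log_2n\rceil\}$. Let $q$ be the largest power of two with $2q+1\le d$, so that $q\ge d^{1/3}$. Let $m$ be the largest power of two not exceeding $\min\{q^\ell,n/(5\ell)\}$. At least $n/(10m\ell)$ copies of the chain pair fit in size $n$. By (6) and (15), their padded direct sum satisfies $N_\epsilon(X\#Y)\ge\delta^2nm/40$, which is the required bound. ∎

In particular, five entries per row and condition number $O(\log^2n)$ can already force $\Omega(n^2/\log n)$ entries.

### 3.5 Riemannian distances

The same examples limit improvements of (3). Here we restrict to $d_T(X,S)\le r$. This condition holds along every Thompson geodesic from $X$ to $Y$, and along the Euclidean segment.

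**Corollary 7.** *For every $r>0$ and all sufficiently large $n$, there is a $5$-sparse SPD pair with $d_T(X,Y)=r$ such that*
$$d_R(S,X\#Y)\ge c\sqrt{n/\log n}$$
*whenever $S$ is SPD, $d_T(X,S)\le r$ and $\operatorname{nnz}(S)\le cn^2/\log n$. Here $c$ depends only on $r$.*

*Proof.* Fix $\epsilon=\frac12\log\theta$. Take one padded chain pair from the preceding proof, with $q=2$, $\ell=\lceil\log_2n\rceil$ and $n/10\le m\ell\le n/5$. Let $G=X\#Y$. Applying (11) to $G$ gives $|\chi(G)|\ge\delta e^{-r/2}$. For small $c$, (12) gives
$$|\chi(S)|\le e^r\sqrt{\operatorname{nnz}(S)/(m^2\ell)}\le\tfrac12\delta e^{-r/2}.$$
By (7) and Cauchy–Schwarz,
$$e^rd_R(S,G)\ge\|X^{-1/2}(S-G)X^{-1/2}\|_F\ge\sqrt m\,|\chi(S)-\chi(G)|\ge\tfrac12\delta e^{-r/2}\sqrt m.\qquad∎$$

## 4. Riemannian mean of banded matrices

A matrix has bandwidth $b$ if its entries vanish for $|i-j|>b$. For small bandwidth, accurate sparse approximations do exist, regardless of the condition numbers and the number of data matrices. The approximations need not themselves be banded.

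We use three properties of the Riemannian mean. It is equivariant under congruence. It is monotone in the semidefinite order (Lawson and Lim, 2011). Finally, the means of $(Y_j)$ and $(Y_j')$ are at Riemannian distance at most $\frac1k\sum_jd_R(Y_j,Y_j')$ (Sturm, 2003, Theorem 6.3).

We also use the matrix Bernstein inequality (Tropp, 2012). If $D_i$ are independent, centered, symmetric $n\times n$ matrices with $\|D_i\|\le\rho$ and $\|\sum_i\mathbb ED_i^2\|\le v$, then
$$\Pr\Big(\Big\|\sum_iD_i\Big\|\ge u\Big)\le2n\exp\Big(-\frac{u^2/2}{v+\rho u/3}\Big).$$

**Theorem 8.** *Let $r>0$ and $1\le b<n$.*

1. *If $Y_1,\dots,Y_k\in\mathbb S^n_{++}$ have bandwidth $b$ and $d_T(Y_1,Y_j)\le r$ for all $j$, then their Riemannian mean $G$ satisfies*
$$N_\epsilon(G)\le C_r\,\epsilon^{-2}nb^2\log^2n\qquad(0<\epsilon\le1),$$
*where $C_r$ depends only on $r$.*
2. *If $0<\epsilon<\log\cosh(r/2)$, there is an SPD pair of bandwidth $b$ with $d_T(X,Y)=r$ and $N_\epsilon(X\#Y)\ge c\min\{nb^2,n^2\}$, where $c$ depends only on $r$ and $\epsilon$.*

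*Proof.* For the first part, write $Y_1=LL^T$ with $L$ lower triangular of bandwidth $b$. Put $Z_j=L^{-1}Y_jL^{-T}$ and $T=L^{-1}GL^{-T}$. Then $T$ is the mean of the $Z_j$, and all these matrices lie between $e^{-r}I$ and $e^rI$.

Split the indices into two consecutive intervals. Block multiplication gives
$$(Z_j)_{21}=L_{22}^{-1}\big((Y_j)_{21}-L_{21}L_{11}^{-1}(Y_j)_{11}\big)L_{11}^{-T}.$$
The middle factor has at most $b$ nonzero rows. Thus, with $\Sigma=I\oplus(-I)$, the difference $Z_j-\Sigma Z_j\Sigma$ has rank at most $2b$. At most $2b$ generalized eigenvalues of this pair differ from one, and they lie in $[e^{-2r},e^{2r}]$. Hence $d_R(Z_j,\Sigma Z_j\Sigma)\le2r\sqrt{2b}$.

The same bound follows for $d_R(T,\Sigma T\Sigma)$. Since $\|T-\Sigma T\Sigma\|_F^2=8\|T_{21}\|_F^2$, inequality (7) yields
$$\|T_{21}\|_F^2\le r^2e^{2r}b.\tag{16}$$

Now partition the indices into consecutive groups of size $b$, the last possibly smaller. Let $t_{ij}$ be the spectral norm of block $(i,j)$ of $T$, and put $s_i=\sum_{j\ne i}t_{ij}$. Summing (16) over the at most $n/b$ boundaries between groups gives $\sum_{i<j}(j-i)t_{ij}^2\le r^2e^{2r}n$. By Cauchy–Schwarz with weights $|i-j|$,
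$$\sum_is_i^2\le4r^2e^{2r}n(1+\log n).\tag{17}$$

We sample blocks by a variant of the entrywise scheme of Braverman et al. (2021). Put $u=\epsilon e^{-r}/3$ and $\beta=3u^{-2}\log(8n)$. Keep the diagonal blocks. Independently for each $i<j$, keep blocks $(i,j)$ and $(j,i)$ with probability
$$p_{ij}=\min\{1,\ \beta t_{ij}(1+s_i+s_j)\},$$
dividing them by $p_{ij}$ if kept. Call the result $\tilde T$.

Only pairs with $0<p_{ij}<1$ contribute to $\tilde T-T$. Each contributes a centered term of norm at most $t_{ij}/p_{ij}\le1/\beta$. The sum of the expected squares is block diagonal, and its $i$th block has norm at most $\sum_jt_{ij}^2/p_{ij}\le1/\beta$, the sum being over contributing pairs. Therefore
$$\Pr(\|\tilde T-T\|\ge u)\le2ne^{-3\beta u^2/8}\le1/4.$$

The expected number of retained pairs is at most $\beta\sum_i(s_i/2+s_i^2)\le\beta\sum_i(1+2s_i^2)$. By (17) and Markov's inequality, some outcome has at most $C_r\epsilon^{-2}n\log^2n$ nonzero blocks and satisfies
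$$(1-\epsilon/3)T\preceq\tilde T\preceq(1+\epsilon/3)T.$$
Then $S=L\tilde TL^T$ is SPD and $d_H(S,G)\le\epsilon$. As $L$ is block bidiagonal, each block of $\tilde T$ contributes at most $4b^2$ entries to $S$. This proves the first part.

For the second part, we may assume $\min\{b^2,n\}\ge196$, since otherwise $N_\epsilon\ge n$ suffices. Let $m\ge2$ be the largest power of two with $7m\le b$ and $7m^2\le n$. Proposition 3, with $q=2m$ and $t=1$, gives an $(m,\eta)$-shield of size $5m$. For $w=(w_1,\dots,w_m)\in(\mathbb R^m)^m$, define $Aw$ and $Rw=(x,y)$ by
$$(Aw)_i=w_{i+1}-w_i\quad(i<m),\qquad x_i=(w_i)_i\,\phi,\qquad y_i=m^{-1/2}Hw_i\quad(i\le m).$$
Proposition 2 applies with $\nu=m$, $p=m^2$ and $F=m^{-1/2}\mathbf 1_m\otimes H$. For small $\eta$ it gives $N_\epsilon(X\#Y)\ge\delta^2m^4/4$.

In the order $x_1,y_1,w_1,x_2,y_2,w_2,\dots$, this pair has size $7m^2$ and bandwidth $7m$. At least $n/(14m^2)$ copies fit in size $n$, so (6) gives the bound $\delta^2nm^2/56$. Finally, $m^2\ge\min\{b^2/196,n/28\}$. ∎

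At fixed distance and accuracy, Riemannian means of tridiagonal matrices can therefore be approximated with $O(n\log^2n)$ entries. Once the bandwidth is of order $\sqrt n$, improving on the guarantee of the Thompson midpoint can require a constant fraction of all entries.
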